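# Exact Margins for Scalable Consensus of Second-Order Agents under Time-Varying Relative-State Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much relative-state uncertainty a static linear consensus protocol can tolerate. The agents are identical, controllable and single-input, the graphs are undirected, and each component of each relative state is multiplied by its own unknown time-varying factor in $[1,R]$. A controller gain is called scalable if it achieves consensus on all graphs whose algebraic connectivity exceeds some fixed bound. First, for every such agent of order two, we find in closed form the supremum of the ratios $R$ that admit a scalable gain. This margin is either infinite or at most $9$. Next, we show that the margin of double integrators is exactly $9$, and that for each $R>9$ there is a single graph on which every gain fails. Finally, for chains of three or more integrators, time-invariant sector-bounded nonlinearities already exclude all scalable gains when $R>9$.

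## I. Introduction

Consensus protocols let a multi-agent system (MAS) reach agreement using only the differences between the states of neighbors. In practice these differences are distorted. Moreover, different components, such as relative position and relative velocity, come from different sensors or channels and are distorted independently.

Nguyen, Narikiyo and Kawanishi [1] modeled this situation by a sector condition on every component of every edge. They used the S-procedure to design a static gain from the extreme nonzero Laplacian eigenvalues. Other sufficient conditions for sector-bounded couplings include the frequency criterion of [2], the LMIs of [3], and the recent distributed dissipativity tests of [4]. For double integrators, energy functions handle time-invariant nonlinear couplings [5]. With time-varying position and velocity Laplacians, such guarantees are generally unavailable for the conventional protocol, and [6] obtains them by changing the protocol. None of these works gives a limit that no static gain can exceed.

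On the other hand, exact results exist for different problems. They include the optimal gain margin of a single loop [7] and margins for certain edge-weight perturbations in single-integrator networks [8]. In addition, the Zames–Falb test is conservative for a single loop [9] but becomes exact for vector-valued nonlinearities of arbitrary dimension [10]. Our converse follows the duality idea of [10]. Here, however, the counterexample has to be built from scalar factors on the edges of an unweighted graph.

This paper asks: *how wide can the sectors be before no gain in the protocol of [1] works?* We allow the distortion to vary in time, which the S-procedure argument of [1] also covers. Unless stated otherwise, one gain must serve all graphs of sufficiently large algebraic connectivity.

The first contribution is a *closed formula for the margin of every controllable single-input agent of order two* (Theorem 2). The second is the *exact threshold for double integrators*,
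$$(\sqrt{R_1}-1)(\sqrt{R_2}-1)=4,$$
where $R_1$ and $R_2$ are the ratios of the position and velocity sectors. Above this threshold, some graph defeats even the gains tuned to it (Theorem 3). For equal ratios the threshold is $9$, whereas the S-procedure inequality of [1] stops at $3+2\sqrt2\approx5.83$ and two agents tolerate any ratio. The third contribution is that, for chains of at least three integrators, the same obstruction occurs with *time-invariant nonlinearities*, which is precisely the model of [1].

Throughout, $\mathbf 1$ is the all-ones vector, $\otimes$ is the Kronecker product, $|\cdot|$ is the Euclidean norm, $\partial=d/dt$, and $\mathrm{sym}(X)=X+X^T$. The symbols $\succ$ and $\succeq$ denote positive definiteness and semi-definiteness of matrices and quadratic forms.

## II. Problem Description

Consider $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R,$$
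on a graph $\mathcal G$ with $M$ edges. Fix an orientation of the edges, with incidence matrix $E$. Let $L=EE^T$, let $L^\dagger$ be its pseudoinverse, and let $\lambda_2$ be its smallest positive eigenvalue. The protocol is
$$u=(E\otimes K)y,\qquad z=(E^T\otimes I_n)x,$$
where $y$ is a distorted version of the relative state $z$.

- **Relative-state uncertainties:** For each edge $j$ and component $k$, $y_{j,k}=\delta_{j,k}(t)z_{j,k}$, where $\delta_{j,k}$ is measurable with values in $[\sigma_{k,1},\sigma_{k,2}]$. The uncertainty is called *static* if $y_{j,k}=\phi_{j,k}(z_{j,k})$ with $\phi_{j,k}$ continuous and in this sector. Along any trajectory, this is a special case.

We assume the following.

- **A1:** $(A,B)$ is controllable and $n\ge2$.
- **A2:** $\mathcal G$ is simple, unweighted, undirected and connected.
- **A3:** $0<\sigma_{k,1}\le\sigma_{k,2}$ for all $k$.

After rescaling the entries of $K$, the sectors become $[1,R_k]$ with $R_k=\sigma_{k,2}/\sigma_{k,1}$.

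**Definition 1.** A gain $K$ is *robust on* $\mathcal G$ if $x_i(t)-x_{i'}(t)\to0$ for all $i,i'$, all initial states and all uncertainties. It is *scalable* if there is $\lambda_*$ such that it is robust on every graph with $\lambda_2\ge\lambda_*$.

- **Margin problem:** Find the supremum $R^*(A,B)$ of those $R$ for which a scalable gain exists when $R_1=\dots=R_n=R$.

By A1, each agent has a scalar coordinate $p_i$ such that $a(\partial)p_i=u_i$ and $x_i=\mathrm{adj}(\partial I-A)B\,p_i$, where $a(s)=\det(sI-A)$. Put $q=E^Tp$. With the gain $gK$, $g>0$, the MAS becomes
$$a(\partial)p=-gEf,\qquad f_j=-Ky_j. \tag{1}$$
Write $\mathbf p_i=(p_i,\dots,p_i^{(n-1)})$ and $\mathbf q_j=(q_j,\dots,q_j^{(n-1)})$. At each time, the edge force $f_j$ is a linear form in $\mathbf q_j$. As the uncertain factors vary, this form ranges over a compact convex set $\mathcal U$, which is the same for all edges.

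## III. Consensus Margins under Relative-State Uncertainties

### A. An Edgewise Condition for Robust Consensus

For a quadratic form $W(\xi_1,\dots,\xi_{n-1})$, write $\dot W(\xi)=\sum_{k<n}\xi_{k+1}\,\partial W/\partial\xi_k$. The first lemma is a standard high-gain passivity argument, applied edge by edge.

**Lemma 1.** Let $W\succ0$, and let $w(\xi)=\sum_k w_k\xi_k$ with $w_n>0$. Suppose that
$$f(\xi)w(\xi)-\dot W(\xi)\succ0\quad\text{for all } f\in\mathcal U. \tag{2}$$
Then there is $\lambda_*$ such that (1) reaches consensus exponentially, for all uncertainties, whenever $g\lambda_2\ge\lambda_*$. In particular, $K$ is scalable, and every graph admits a robust multiple of $K$.

*Proof:* The mean of $p$ solves the unforced equation, so we may subtract it and assume $p\perp\mathbf 1$. On such states
$$V=\frac1{2w_n}\sum_i w(\mathbf p_i)^2+g\sum_jW(\mathbf q_j)$$
is positive definite. By compactness, the form in (2) is at least $\eta|\xi|^2$ for some $\eta>0$. Hence, with $C$ depending only on $a$ and $w$,
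$$\dot V\le C\sum_i|\mathbf p_i|^2-g\sum_j\big[f_jw(\mathbf q_j)-\dot W(\mathbf q_j)\big]\le(C-\eta g\lambda_2)\sum_i|\mathbf p_i|^2 .$$
Any $\lambda_*>C/\eta$ works. ∎

### B. Construction of Divergent Networks

The idea is to stretch all edges equally and to switch quickly among force equilibria whose relative velocities average to zero. The attraction between the agents then has no net effect, and any remaining freedom in the sectors drives them apart.

**Definition 2.** A *balanced pattern* is a nonempty finite list of *types* $\ell$, each with rational numbers $\tau_\ell$, $F_\ell\ne0$ and $\pi_\ell>0$, such that
$$\sum_\ell\pi_\ell F_\ell=0,\qquad\sum_\ell\pi_\ell F_\ell\tau_\ell=0,\qquad\sum_\ell\pi_\ell\tau_\ell=0. \tag{3}$$

**Lemma 2.** For every balanced pattern there are a regular bipartite graph $\mathcal G_0$ satisfying A2, an orientation and a vector $\chi\perp\mathbf 1$ with $E^T\chi=\mathbf 1$, and finitely many assignments $m$ of types to edges, with the following property. Let $\tau^m,F^m\in\mathbb R^M$ list the values that $m$ assigns to the edges. Then there are vectors $h^m\perp\mathbf 1$ with
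$$E^Th^m=\tau^m,\qquad EF^m=0,\qquad\sum_mh^m=0. \tag{4}$$

*Proof:* *Step 1: a cycle.* Scale $\pi$ so that all $\pi_\ell|F_\ell|$ are integers. By the first identity in (3), there is an even cycle in which type $\ell$ occupies $\pi_\ell|F_\ell|$ edges and the sign of $F$ alternates. Color its vertices black and white alternately. By the second identity, there is a vertex function $h$ such that
$$h(\text{black end})-h(\text{white end})=\tau_\ell$$
on every edge of type $\ell$.

*Step 2: a regular multigraph.* Give an edge $e$ of type $\ell$ the weight $\omega_e=1/|F_\ell|$. Let $\omega_v$ be the sum of the two weights at a vertex $v$. Choose positive integers $D,d$ such that all $D\omega_v$ and $d\omega_e/\omega_v$ are integers.

Replace each $v$ by $D\omega_v$ copies. Replace each $e$ by a bundle of $Dd\omega_e$ edges of the same type, of which $d\omega_e/\omega_v$ meet each copy of each endpoint $v$. This gives a $d$-regular bipartite multigraph $\mathcal H$, which inherits $h$.

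At each vertex of $\mathcal H$, the incident values of $F$ sum to $(d/\omega_v)(1-1)=0$. Type $\ell$ occurs $Dd\pi_\ell$ times. The third identity in (3) therefore shows that $h$ has equal sums over the two color classes. These classes have equal size, so after subtracting a constant from $h$ both sums are zero.

*Step 3: a symmetric cover.* We use the classical covering of a regular graph by a Cayley graph; see [11]. By König's theorem, a regular bipartite multigraph splits into perfect matchings. View the $d$ matchings of $\mathcal H$ as involutions $\iota_1,\dots,\iota_d$ of its vertex set. Let $\Gamma$ be the finite group generated by the pairs $s_i=(\iota_i,e_i)$, where $e_1,\dots,e_d$ is the standard basis of $\mathbb Z_2^d$. It acts on the vertices of $\mathcal H$ through the first entry.

Let $\mathcal G_0$ have vertex set $\Gamma$ and edges $\{\gamma,s_i\gamma\}$. It is simple, connected and $d$-regular. It is bipartite according to the parity of word length, and the even elements preserve the colors of $\mathcal H$. Orient the edges so that $E^T$ subtracts the odd end from the even end. Let $\chi=\frac12$ on even elements and $\chi=-\frac12$ on odd ones.

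For each black vertex $m$ of $\mathcal H$, put $h^m(\gamma)=h(\gamma m)$. Give the edge $\{\gamma,s_i\gamma\}$ the type of the edge of the $i$th matching at $\gamma m$. The map $\gamma\mapsto\gamma m$ matches the edges at $\gamma$ bijectively with those at $\gamma m$, which proves the first two identities in (4). Moreover, $\sum_mh^m(\gamma)$ is the sum of $h$ over one color class, so it is zero. Projecting every $h^m$ onto $\mathbf 1^\perp$ preserves (4). ∎

Next we prescribe a divergent trajectory and solve for the uncertainty that produces it. This inverse approach is familiar from counterexamples in absolute stability, e.g. [12].

**Lemma 3.** Take $\mathcal G_0$ from Lemma 2. For each $m$ and $j$, let $\alpha^m_j\in\mathbb R$, and let $\psi^m_j:\mathbb R\to\mathbb R$ vanish at $0$ and be linear with positive slope on each half-line. Assume that
$$\alpha^m_j+\psi^m_j(\tau^m_j)=F^m_j. \tag{5}$$
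Fix real numbers $\kappa_2,\dots,\kappa_{n-1}$ and $\epsilon>0$. Then there are $\nu,g_0>0$ such that the following holds for every real $g\ge g_0$.

There are continuous periodic convex weights $\vartheta_m(t)$, and a continuous periodic vector $\alpha(t)$ with $|\alpha-\sum_m\vartheta_m\alpha^m|<\epsilon$, such that (1) with
$$f_j=\alpha_j(t)q_j+\sum_{k=2}^{n-1}\kappa_kq_j^{(k-1)}+\sum_m\vartheta_m(t)\psi^m_j\big(q_j^{(n-1)}\big) \tag{6}$$
has a solution on $\mathbb R$ satisfying $\frac12\le e^{-\nu t}q_j(t)\le2$ for all $j$. If $n\ge3$, this solution also satisfies $\dot q_j>0$.

*Proof:* *Step 1: a periodic motion with zero mean.* On $\mathbf 1^\perp$ define
$$X_m(v)=-E\big(\alpha^m+\psi^m(E^Tv)\big),$$
where $\psi^m$ acts entrywise. By (4) and (5), $X_m(h^m)=0$. Since the slopes are positive and $\mathcal G_0$ is connected, there is $\eta>0$ with
$$(v-v_1)^T\big(X_m(v)-X_m(v_1)\big)\le-\eta|v-v_1|^2.$$

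Let the convex weights $\theta(s)$ visit the vertices of the simplex cyclically. They rest at each vertex for a time $S$ and move linearly to the next in unit time. The equation $v'=\sum_m\theta_m(s)X_m(v)$ is contracting, and it leaves the ball of radius $\max_m|X_m(0)|/\eta$ invariant. So it has a periodic solution $v$ in this ball.

During the $m$th rest, $v$ approaches $h^m$ exponentially, with constants independent of $S$. The integral of $v$ over a period is therefore $S\sum_mh^m+O(1)=O(1)$. Thus the mean of $v$ is $\bar v=O(1/S)$.

Put $\tilde v=v-\bar v$, $\psi_s=\sum_m\theta_m(s)\psi^m$, and
$$\tilde\alpha(s)=\sum_m\theta_m(s)\alpha^m+\psi_s(E^Tv)-\psi_s(E^T\tilde v).$$
Fix $S$ so large that $|\tilde\alpha-\sum_m\theta_m\alpha^m|<\epsilon/2$. Then $\tilde v$ has zero mean and
$$\tilde v'=-E\big(\tilde\alpha+\psi_s(E^T\tilde v)\big). \tag{7}$$

*Step 2: the trajectory.* Since $\tilde v$ has zero mean, there is a periodic function $Q$ with values in $\mathbf 1^\perp$ and $Q^{(n-1)}=\tilde v$. For $0<\nu\le1\le g$, set $\vartheta_m(t)=\theta_m(gt)$ and
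$$p(t)=e^{\nu t}\big(\chi+g^{1-n}Q(gt)\big).$$
The Leibniz rule gives, uniformly in $t$,
$$\begin{aligned}e^{-\nu t}p^{(k)}&=\nu^k\chi+O(1/g),\qquad 0\le k\le n-2,\\ e^{-\nu t}p^{(n-1)}&=\tilde v(gt)+O(\nu),\\ e^{-\nu t}p^{(n)}&=g\tilde v'(gt)+O(1).\end{aligned} \tag{8}$$

Let $\tilde f$ be the force (6) with its first term replaced by $e^{\nu t}\tilde\alpha_j(gt)$. Consider the residual
$$\varrho=e^{-\nu t}\big(g^{-1}a(\partial)p+E\tilde f\big)\in\mathbf 1^\perp .$$
The maps $\psi_s$ are positively homogeneous and uniformly Lipschitz. Hence $\varrho$ is continuous and periodic, and (7) and (8) give $\varrho=O(\nu+1/g)$.

For large $g$ we have $e^{-\nu t}q_j=1+O(1/g)>0$, so we may define
$$\alpha_j(t)=\frac{\big(\tilde\alpha(gt)-E^TL^\dagger\varrho(t)\big)_j}{e^{-\nu t}q_j(t)} .$$
Then $Ef=E\tilde f-e^{\nu t}\varrho$, so (1) holds exactly. Furthermore, $\alpha(t)=\tilde\alpha(gt)+O(\nu+1/g)$. For $n\ge3$, (8) also gives $e^{-\nu t}\dot q_j=\nu+O(1/g)$. It remains to choose $\nu$ small and then $g_0$ large. ∎

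**Remark 1.** An integer factor $g\ge2$ can be supplied by the graph. Replace each vertex of $\mathcal G_0$ by $g$ copies, and each edge by a complete bipartite graph with the same orientation and uncertainty. A solution for the gain $gK$ on $\mathcal G_0$ lifts to a solution for the gain $K$ on the new graph. The new algebraic connectivity is $g\min\{\lambda_2(\mathcal G_0),d\}$, which tends to infinity. Hence Lemma 3 disproves scalability whenever (6) is an admissible uncertainty.

We also need classical parametric resonance.

**Lemma 4.** For $R>1$ there are $\epsilon_*>0$ and a periodic $\delta(t)\in[1,R]$ such that $\ddot\xi+\epsilon_1\dot\xi+(\delta(t)+\epsilon_0)\xi=0$ has an unbounded solution whenever $|\epsilon_0|,|\epsilon_1|\le\epsilon_*$.

*Proof:* Let $\delta=1$ for a time $\pi/2$ and then $\delta=R$ for a time $\pi/(2\sqrt R)$. When $\epsilon_0=\epsilon_1=0$, the period map is $\mathrm{diag}\{-1/\sqrt R,-\sqrt R\}$. Its spectral radius remains above $1$ under small perturbations. ∎

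### C. The Margin of Second-Order Agents

Let $n=2$ and $a(s)=s^2+a_1s+a_0$. Identify $f=\alpha q+\beta\dot q$ with the point $(\alpha,\beta)$. For $\mu,c>0$, consider the form
$$\Pi(\xi_1,\xi_2)=(\alpha\xi_1+\beta\xi_2)(\xi_1+\mu\xi_2)-c\,\xi_1\xi_2 .$$
Its discriminant shows that $\Pi\succeq0$ if and only if $\alpha,\beta\ge0$ and
$$\big|\sqrt{\mu\alpha}-\sqrt\beta\big|\le\sqrt c\le\sqrt{\mu\alpha}+\sqrt\beta . \tag{9}$$
Let $\mathcal P_{\mu,c}$ be this set of points $(\alpha,\beta)$. It is bounded by a parabola tangent to both axes. In its interior, (9) is strict and $\Pi\succ0$.

**Theorem 1.** Let $n=2$.

(i) If $\mathcal U$ lies in the interior of some $\mathcal P_{\mu,c}$, then $K$ is scalable.

(ii) If $K$ is scalable and $\mathcal U$ has nonempty interior, then $\mathcal U$ lies in some $\mathcal P_{\mu,c}$.

*Proof:* Part (i) is Lemma 1 with $w=\xi_1+\mu\xi_2$ and $W=c\xi_1^2/2$.

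For (ii), first use one constant point of $\mathcal U$ on all edges of a complete graph. Scalability implies that
$$s^2+(a_1+N\beta)s+a_0+N\alpha\ \text{ is Hurwitz for all large }N. \tag{10}$$
Thus $\alpha,\beta\ge0$ on $\mathcal U$, and $\alpha,\beta>0$ in its interior.

Let $\mathcal S$ be the set of vectors $(F,F\tau,\tau)$, where $\tau$ is rational, $(\alpha,\beta)$ is a rational interior point of $\mathcal U$, and $F=\alpha+\beta\tau\ne0$.

Suppose that $0$ is a convex combination of points of $\mathcal S$. The weights solve a rational system of linear equations and inequalities, so they can be chosen rational. This gives a balanced pattern with points $(\alpha_\ell,\beta_\ell)$. Apply Lemma 3, using $\alpha_\ell$ and the linear function of slope $\beta_\ell$ on edges of type $\ell$. The convex hull of these points is a compact subset of the interior of $\mathcal U$, so (6) is admissible for small $\epsilon$. By Remark 1, this contradicts scalability.

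Hence $0\notin\mathrm{conv}\,\mathcal S$. By separation and continuity, there is $(m_0,m_1,c)\ne0$ such that
$$(\alpha+\beta\tau)(m_0+m_1\tau)\ge c\tau\qquad\text{for all }(\alpha,\beta)\in\mathcal U,\ \tau\in\mathbb R.$$
At an interior point, the choices $\tau=0$, $\tau\to\infty$ and $\tau=-\alpha/\beta$ give $m_0,m_1,c\ge0$.

If $m_0=0$, then $m_1\alpha=c$ throughout $\mathcal U$. If $m_1=0$, then $m_0\beta=c$ throughout $\mathcal U$. If $c=0$, then $m_1\alpha=m_0\beta$ throughout $\mathcal U$. Since $\mathcal U$ has interior, each case forces $(m_0,m_1,c)=0$. So all three numbers are positive, and division by $m_0$ proves (ii). ∎

By A1, the two entries of $\mathrm{adj}(sI-A)B$ are linearly independent polynomials of degree at most one. Call their roots the *zeros* of the two state components, and assign the zero $+\infty$ to a constant polynomial. Number the components so that the zeros satisfy $\zeta_1<\zeta_2\le+\infty$.

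**Theorem 2.** Let $n=2$. Then $R^*=\infty$ if $A$ is Hurwitz, or $\zeta_1<0$, or $\zeta_1=0<\det A$. In all other cases, with $r=\sqrt{\zeta_1/\zeta_2}\in[0,1)$,
$$R^*=\begin{cases}1+8\left(\dfrac{1-r}{1+r}\right)^2,& r\le1/3,\\[2mm] 1/r,& r\ge1/3.\end{cases} \tag{11}$$
In particular, $R^*$ is either infinite or at most $9$.

*Proof:* *Step 1: infinite margin.* If $A$ is Hurwitz, take $K=0$. In the other two cases, use only the first component, so that $f=\delta(\dot q-\zeta_1q)$.

If $\zeta_1<0$, Theorem 1(i) applies with $\mu=1/|\zeta_1|$ and $c=1$. If $\zeta_1=0<a_0$, then on $\mathbf 1^\perp$ we have $\ddot p+G(t)\dot p+a_0p=0$. Here $G$ is symmetric and bounded, and $G\succeq I$ for large $\lambda_2$. Then $|\dot p|^2+a_0|p|^2+\epsilon p^T\dot p$ is a strict Lyapunov function for a small $\epsilon>0$, which may depend on the graph.

*Step 2: otherwise both components are needed.* Now $0\le\zeta_1<\zeta_2$. Put $\rho=1/\zeta_2$. Absorbing constants into the gain, we have
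$$f=d_1(\dot q-\zeta_1q)+d_2(q-\rho\dot q),\qquad d_k\in\kappa_k[1,R].$$
Let $R>1$ and let the gain be scalable.

If $\kappa_2=0$, then (10) forces either that $A$ is Hurwitz or that $\zeta_1=0<a_0$. Both cases have been excluded. If $\kappa_1=0\ne\kappa_2$, then (10) forces $\kappa_2>0$ and $\rho=0$. A common factor $\delta(t)$ on a complete graph then gives the mode
$$\ddot\xi+a_1\dot\xi+(a_0+N\kappa_2\delta)\xi=0 .$$
After rescaling time, Lemma 4 makes this mode unstable for large $N$.

Hence $\kappa_1\kappa_2\ne0$, so $\mathcal U$ has interior. By Theorem 1(ii), $\mathcal U\subset\mathcal P_{\mu,c}$ for some $\mu,c>0$.

*Step 3: a change of variables.* Put $v=\mu\dot q$, $r_1=\mu\zeta_1$ and $r_2=\rho/\mu$, so that $r_1r_2=r^2$. Define
$$Y_1=\frac{(1+r_2)(v-r_1q)}{1-r^2},\qquad Y_2=\frac{(1+r_1)(q-r_2v)}{1-r^2},$$
$$\eta_1=\frac{r_2(1+r_1)^2}{(1-r^2)^2},\qquad\eta_2=\frac{r_1(1+r_2)^2}{(1-r^2)^2}.$$
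Expanding gives $q+v=Y_1+Y_2$ and
$$qv=\Big(\frac{1-r^2}{(1+r_1)(1+r_2)}\Big)^2\big[(\eta_1Y_1+\eta_2Y_2)(Y_1+Y_2)+Y_1Y_2\big].$$
Consequently, $\Pi(q,\dot q)$ is a positive multiple of
$$(D_1Y_1+D_2Y_2)(Y_1+Y_2)-Y_1Y_2,$$
where $D_k+\eta_k$ is a fixed positive multiple of $d_k$. As in (9), $\Pi\succeq0$ if and only if $D_1,D_2\ge0$ and
$$\big|\sqrt{D_1}-\sqrt{D_2}\big|\le1\le\sqrt{D_1}+\sqrt{D_2}. \tag{12}$$
Moreover, since $r_1+r_2\ge2r$,
$$\eta_1+\eta_2=\frac{(r_1+r_2)(1+r^2)+4r^2}{(1-r^2)^2}\ge2\eta,\qquad\eta:=\frac r{(1-r)^2}.$$

*Step 4: the upper bound.* Let $\sqrt{D_k}$ range over $[s_k,S_k]$. Then $S_k^2+\eta_k=R(s_k^2+\eta_k)$. At the corners of this rectangle, (12) gives $s_1+s_2\ge1$, $S_1\le s_2+1$ and $S_2\le s_1+1$. With $s=(s_1+s_2)/2\ge\frac12$, it follows that
$$R-1=\frac{S_1^2+S_2^2-s_1^2-s_2^2}{s_1^2+s_2^2+\eta_1+\eta_2}\le\frac{2s+1}{s^2+\eta}.$$
The derivative of the right side has the sign of $\eta-s(s+1)$. Its maximum over $s\ge\frac12$ is therefore attained at $s_*=\max\{\frac12,\frac r{1-r}\}$. Substituting $s_*$ gives the value in (11).

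*Step 5: the lower bound.* If $r>0$, choose $\mu$ so that $r_1=r_2=r$, which gives $\eta_1=\eta_2=\eta$. If $r=0$, choose $\mu$ so that $\eta_1$ and $\eta_2$ are arbitrarily small. Take $c=1$.

The inequalities (12) are strict when both $\sqrt{D_k}$ lie in $[s_*+\epsilon,s_*+1]$. Choose $\kappa_k$ to match the lower endpoint. By Theorem 1(i), this gain is scalable for
$$R=\min_k\frac{(s_*+1)^2+\eta_k}{(s_*+\epsilon)^2+\eta_k},$$
which can be made arbitrarily close to (11). ∎

**Remark 2.** By (10), constant factors common to all edges already give the bound $R\le1/r$. Theorem 2 shows that this simple obstruction determines the margin when $\zeta_2\le9\zeta_1$. When the zeros are farther apart, the true margin is strictly smaller.

### D. Chains of Integrators

Let $x_i=(p_i,\dots,p_i^{(n-1)})$, $p_i^{(n)}=u_i$ and $K=-[\kappa_1,\dots,\kappa_n]$. Define
$$\Theta=(\sqrt{R_1}-1)(\sqrt{R_n}-1).$$

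**Theorem 3.** For chains of $n\ge2$ integrators, the following statements hold.

(i) If $\Theta<4$ and $R_2,\dots,R_{n-1}$ are sufficiently close to $1$, then a scalable gain exists. The second condition is void for $n=2$.

(ii) If $\Theta>4$, then no gain is scalable, even when $R_2=\dots=R_{n-1}=1$. For $n\ge3$, this remains true if only static uncertainties are allowed.

(iii) If $n=2$ and $\Theta>4$, then there is a graph on which no gain is robust.

*Proof:* (i) Since $\Theta<4$, there is $\mu>0$ with $\sqrt{R_n}-1<2\sqrt\mu$ and $\sqrt\mu(\sqrt{R_1}-1)<2$. Hence there is $c>0$ such that
$$\max\{\sqrt{\mu R_1}-1,\ \sqrt{R_n}-\sqrt\mu\}<\sqrt c<1+\sqrt\mu .$$
By (9), $\Pi\succ0$ for all $(\alpha,\beta)=(\delta_1,\delta_n)\in[1,R_1]\times[1,R_n]$. This settles the case $n=2$.

For $n\ge3$, put $Y_k=\kappa_k\xi_k$, $Z=\sum_{1<k<n}Y_k$, and
$$w=Y_1+\epsilon Z+\mu Y_n,\qquad H=cY_1Y_n+Z(Y_1+\mu Y_n)+\epsilon\Big(Z^2-\sum_{1<k<n}Y_k^2\Big).$$
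If the middle components are exact, then $f=\delta_1Y_1+Z+\delta_nY_n$, and
$$fw-H=\Pi(Y_1,Y_n)+\epsilon Z(\delta_1Y_1+\delta_nY_n)+\epsilon\sum_{1<k<n}Y_k^2 .$$
By a Schur complement, this form is uniformly positive definite in $Y$ for a small fixed $\epsilon>0$. It remains so when the middle ratios are close to $1$.

Now choose positive gains with $\kappa_k/\kappa_{k+1}=T^k$, so that $\dot Y_k=T^kY_{k+1}$. For $k<l$,
$$\partial(Y_kY_{l-1})=T^{l-1}Y_kY_l+T^kY_{k+1}Y_{l-1}.$$
The two terms coincide if $l=k+1$. Otherwise, the second coefficient is at most $1/T$ times the first. Since $H$ contains no squares, there is a quadratic form $W(Y_1,\dots,Y_{n-1})$ with $\dot W=H+O(1/T)|Y|^2$. Thus (2) holds for large $T$.

It remains to check that $W\succ0$. For large $T$, the coefficients $w_k$ of $w$ in the variables $\xi_k$ are positive and satisfy $w_k^2\ge4w_{k-1}w_{k+1}$. By Hutchinson's theorem [13], these conditions imply that $\sum_kw_ks^{k-1}$ has only negative real roots. So $w=0$ defines an asymptotically stable system of order $n-1$, and by (2), $\dot W$ is negative definite along it. Therefore $W\succ0$, and Lemma 1 applies.

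(ii) We may assume that all $\kappa_k>0$, since otherwise the undistorted MAS already fails on every graph. Since $\Theta>4$, there is a rational $b>1$ such that $b^2<R_1$ and $\hat b^2<R_n$, where $\hat b=(b+3)/(b-1)$. Put $\alpha_0=2/(b+1)$ and $\beta_0=(b-1)/(b+1)$, and consider three types.

| type | $\alpha$ | $\beta$ | $\tau$ | $F=\alpha+\beta\tau$ | $\pi$ |
|---|---|---|---|---|---|
| 1 | $\alpha_0$ | $\beta_0$ | $1$ | $1$ | $b+1$ |
| 2 | $\alpha_0$ | $\hat b^2\beta_0$ | $-1/\hat b$ | $-1$ | $b+3$ |
| 3 | $b^2\alpha_0$ | $\beta_0$ | $-b$ | $b$ | $2/b$ |

The three sums in (3) are
$$(b+1)-(b+3)+2,\qquad(b+1)+(b-1)-2b,\qquad(b+1)-(b-1)-2 .$$
All of them vanish, so the pattern is balanced.

We now specify the matchings in Lemma 2. In the cycle, the edges of types 1 and 3 form a perfect matching, and all other edges have weight $1$. The bundles of types 1 and 3 are therefore regular bipartite multigraphs, of degrees $d/2$ and $d/(b+1)<d/2$ respectively.

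Take $d/(b+1)$ disjoint perfect matchings from each of these bundles, and combine them into perfect matchings of $\mathcal H$. They contain every edge of type 3 and no edge of type 2. Split the remaining regular multigraph arbitrarily. As $m$ varies, each edge of $\mathcal G_0$ then takes only the types $\{1,3\}$ or only the types $\{1,2\}$.

On edges of the first kind, let $\psi_j$ be linear with slope $\beta_0$. On the others, give $\psi_j$ the slope $\beta_0$ on the positive half-line and $\hat b^2\beta_0$ on the negative half-line. Then (5) holds with functions $\psi_j$ that do not depend on $m$.

Rescale time and move a positive constant from $K$ into $g$. We may then assume that $\kappa_n=\beta_0$ and that $\kappa_1$ has a fixed value with $\kappa_1<\alpha_0<b^2\alpha_0<R_1\kappa_1$. For small $\epsilon$, Lemma 3 gives a divergent solution with $\alpha_j(t)/\kappa_1\in[1,R_1]$. Its last component is distorted by the static function $\phi_{j,n}=\psi_j/\kappa_n$, which lies in the sector $[1,R_n]$. By Remark 1, $K$ is not scalable.

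If $n\ge3$, each $q_j$ is an increasing homeomorphism from $\mathbb R$ onto $(0,\infty)$. Hence
$$\phi_{j,1}(q_j(t))=\alpha_j(t)q_j(t)/\kappa_1$$
defines a continuous function on $(0,\infty)$. Its odd extension is continuous and lies in the sector $[1,R_1]$. The same trajectory is thus produced by static uncertainties.

(iii) Again assume $\kappa_1,\kappa_2>0$. For $n=2$, the normalization in (ii) produces a factor $g$ equal to a fixed multiple of $\kappa_2^2/\kappa_1$. By Lemma 3, there is therefore $C_0>0$ such that every gain with $\kappa_2^2/\kappa_1\ge C_0$ fails on $\mathcal G_0$ itself.

Let $\mathcal G$ be the Cartesian product of $\mathcal G_0$ with a path. Choose the path so long that $\lambda_2(\mathcal G)\le\epsilon_*^2/C_0$, where $\epsilon_*$ comes from Lemma 4 with $R=R_1$.

If $\kappa_2^2/\kappa_1\ge C_0$, copy the divergent solution to every layer of $\mathcal G$. The edges between layers carry no force, so this is a solution on $\mathcal G$. Otherwise, use exact velocities and a common position factor $\delta(t)$. The mode of $\lambda_2$ obeys
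$$\ddot\xi+\lambda_2\kappa_2\dot\xi+\lambda_2\kappa_1\delta\xi=0 .$$
After rescaling time, its damping is $(\lambda_2\kappa_2^2/\kappa_1)^{1/2}\le\epsilon_*$, so Lemma 4 applies. ∎

**Remark 3.** The static statement in (ii) cannot be extended to $n=2$. There, the energy $\frac12|\dot p|^2+\kappa_1\sum_j\int_0^{q_j}\phi_{j,1}$ and LaSalle's principle give consensus for all positive gains and all positive sectors; compare [5].

## IV. Numerical Examples

### A. Double Integrators

Here $\zeta_1=0$, $\zeta_2=\infty$ and $\det A=0$, so $R^*=9$.

*A design for $R=8$.* Take the gain $-g[1,1]$, with $\mu=1$ and $c=15/4$. The smallest eigenvalue of $\Pi$ is $1/8$ at the corners $(1,1)$, $(1,8)$ and $(8,1)$, and it is $15/8$ at $(8,8)$. In Lemma 1 we can thus take $\eta=1/8$ and $C=(1+\sqrt2)/2<10/8$. Hence $-(10/\lambda_2)[1,1]$ is a robust gain on every connected graph.

*Comparison with the S-procedure.* The LMIs of [1] are derived from the following inequality, required at each nonzero Laplacian eigenvalue $\lambda$:
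$$\mathrm{sym}(PA_c)+\epsilon P+\lambda^2PBK\Psi^{-1}K^TB^TP+\tfrac14(R-1)^2\Psi\preceq0 .$$
Here $A_c=A+\frac{R+1}2\lambda BK$, $\epsilon>0$, $P\succ0$, and $\Psi\succ0$ is diagonal. This inequality makes $A_c$ Hurwitz, and the bounded real lemma gives
$$\big\|\tfrac{R-1}2\Psi^{1/2}(\mathrm i\omega I-A_c)^{-1}\lambda BK\Psi^{-1/2}\big\|\le1 .$$
Evaluate the first row at $\omega=0$ and the second at $\omega^2=\frac{R+1}2\lambda\kappa_1$. With $t_k=\kappa_k^2/\Psi_{kk}$, we obtain
$$\Big(\frac{R-1}{R+1}\Big)^2(t_1+t_2)\le t_k,\qquad k=1,2.$$
Adding these gives $R\le3+2\sqrt2$, whatever the graph and the gain.

*The obstruction for $R>9$.* Take $b=\hat b=3$. The cycle in Lemma 2 is a hexagon with edge types $1,2,1,2,3,2$ and vertex values $h=0,1,\frac43,\frac73,\frac83,-\frac13$. We can take $d=4$. Thus $\mathcal G_0$ is $4$-regular, and the graph in Theorem 3(iii) has maximum degree at most $6$.

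*Two agents.* The relative position obeys $\ddot q+\beta(t)\dot q+\alpha(t)q=0$. For any $R$, the gains can be chosen so that $\beta\ge2\gamma$ and $\alpha\le\gamma^2$ for a constant $\gamma>0$. With $v=\dot q+\gamma q$,
$$\dot q=-\gamma q+v,\qquad\dot v=\big(\gamma(\beta-\gamma)-\alpha\big)q-(\beta-\gamma)v .$$
For $\gamma'$ slightly below $\gamma$, the function $\max\{\gamma'|q|,|v|\}$ decays exponentially. The limit $9$ is therefore an effect of the network.

### B. Oscillators

The oscillator $\ddot p+p=u$ with state $(p,\dot p)$, which is used in [1], has $\zeta_1=0<\det A$. Its margin is infinite, and velocity feedback alone achieves it.

The margin depends on which components are measured. With the state $(\dot p-p,\ \dot p-4p)$, we have $r=1/2$ and $R^*=2$. With the state $(\dot p-p,\ \dot p-25p)$, we have $r=1/5$ and $R^*=41/9$, strictly below the bound $5$ of Remark 2.

## V. Conclusion

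This paper has found exact limits of static consensus protocols on undirected graphs under componentwise relative-state uncertainties in positive sectors. First, for controllable single-input agents of order two, the scalable margin against time-varying uncertainties is given in closed form, and it is either infinite or at most $9$. Second, for double integrators, knowledge of the graph does not improve the worst-case margin $9$. Third, for longer integrator chains, static nonlinearities already exclude scalable gains above the same threshold, which is sharp when the intermediate components are measured accurately enough.

Two questions remain open. We have not decided the boundary cases $R=R^*$ and $\Theta=4$. For chains of order $n\ge3$ with all components equally uncertain, we have proved the upper bound $R^*\le9$ but have not found the exact value.
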